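# The Sample Complexity of Estimating the Entropy Rate of Finite-Context Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy rate of a source is the smallest log-loss that any language model can reach on it. The amount of text needed to estimate it is known for independent tokens and for reversible first-order Markov chains, but has remained open for longer contexts. We study sources with vocabulary size $T$ and context window $K$. For rapidly mixing sources with $T\ge K^{\Omega(1)}$, we show that accuracy $\varepsilon$ takes $\Theta\big(T^{K+1}/(\varepsilon K\log T)\big)$ tokens. For binary sources and fixed $\varepsilon$, the answer lies between $2^K/K^{1+O(\varepsilon)}$ and $O(2^K/K)$. We also prove that $T^K/\mathrm{poly}(K)$ tokens are needed even to tell an almost deterministic source from one of almost maximal entropy. The lower bounds rest on random edge weights on the de Bruijn graph, which allow moments to be matched one edge at a time although consecutive contexts overlap.

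## 1 Introduction

Language models are compared by their log-loss, and the floor for this loss is the entropy rate of the text. Estimating that floor is a question that goes back to Shannon (1951). Since it is a single number, one may hope to obtain it from far less text than is needed to learn the source.

The question is settled when the memory is very short. For independent tokens, the sample complexity at fixed accuracy is of order $T/\log T$ (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). For reversible first-order chains that do not mix too slowly, it is of order $T^2/\log T$ (Han et al., 2018).

Much less is known for longer contexts. Jiao et al. (2015) proposed an estimator for this setting and noted that the finite-sample minimax theory of entropy rates was largely open. Gagie (2009) proved a lower bound of about $T^{K/2}$ for large $T$, by a birthday argument. The first-order theory does not close this gap, because the chain of contexts is sparse and in general not reversible. One can embed a hard first-order instance in blocks of about $K/2$ tokens. However, one nat per block is then only $O(1/K)$ nats per token, so this approach loses a factor exponential in $K$ at fixed accuracy.

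**Main contributions.**

1) We determine the sample complexity up to a constant factor for rapidly mixing sources of every order, when $T\ge K^{\Omega(1)}$. For smaller vocabularies, our bounds differ by a factor $O(K^{O(\varepsilon)}\log K)$ (Theorem 4.1).

2) We show that $T^K/\mathrm{poly}(K)$ tokens cannot separate entropy rate at most $\delta\log T$ from entropy rate at least $(1-\delta)\log T$, for any fixed $\delta>0$ (Theorem 4.2).

3) We construct sources that hide entropy in overlapping windows and still admit an exact Poisson representation (Section 3).

| Work | Context | Vocabulary | Lower bound | Upper bound |
|---|---|---|---|---|
| Valiant & Valiant (2011) | none | any | $T/\log T$ | $T/\log T$ |
| Han et al. (2018) | $K=1$, reversible | any | $T^2/\log T$ | $T^2/\log T$ |
| Gagie (2009) | fixed $K$ | large | $T^{K/2-o(1)}$ | none |
| **This paper** | any $K$ | $T\ge K^{\Omega(1)}$ | $T^{K+1}/(K\log T)$ | $T^{K+1}/(K\log T)$ |
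| **This paper** | any $K$ | $T=2$ | $2^K/K^{1+O(\varepsilon)}$ | $2^K/K$ |

*Table 1: Order of the number of tokens needed at a small fixed accuracy $\varepsilon$. Upper bounds for dependent data assume rapid mixing.*

**Organization of the paper.** Section 2 defines the problem. Section 3 constructs the hard sources. Section 4 states the results, and the appendix contains the proofs.

## 2 Background Knowledge

**Finite-context sources.** Let $\mathcal V=\{0,\dots,T-1\}$, with $T\ge2$ and $K\ge1$. A source draws each token from a distribution $P(\cdot\mid x)$, where the *context* $x\in\mathcal V^K$ consists of the previous $K$ tokens. The successive contexts form a Markov chain. This representation is classical, and Zekri et al. (2024) state it for language models. The chain moves on the de Bruijn graph, whose edge $xa\in\mathcal V^{K+1}$ leads from $x$ to the last $K$ tokens of $xa$. Logarithms are natural, and we write
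$$N=T^{K+1},\qquad \ell=\log N .$$

**Mixing.** All sources are stationary, and $\pi(w)$ is the stationary probability of a word $w$. Let $d(t)$ be the largest total variation distance between the law of the context after $t$ steps and its stationary law, over starting contexts of positive probability. The class $\mathcal M(T,K,\tau)$ consists of the sources with $d(\tau)\le1/4$. Replacing a context takes $K$ steps, so we call $\tau=O(K)$ *rapid mixing*.

**Entropy rate.** With $\varphi(z)=z\log(1/z)$, the entropy rate is
$$H(P)=\sum_{x\in\mathcal V^K}\pi(x)\,\mathrm{Ent}\big(P(\cdot\mid x)\big)=\sum_{w\in\mathcal V^{K+1}}\varphi(\pi(w))-\sum_{w\in\mathcal V^{K}}\varphi(\pi(w)). \tag{1}$$
The sample complexity $n^*(T,K,\tau,\varepsilon)$ is the least $n$ such that some estimator, given $n$ consecutive tokens, is within $\varepsilon$ of $H(P)$ with probability at least $2/3$ for every $P\in\mathcal M(T,K,\tau)$.

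## 3 Sources as Weighted de Bruijn Graphs

We first define a reference source that writes uniformly random documents separated by pauses. We then reweight its documents.

Fix a small constant $\eta>0$ and assume that $N$ is large in terms of $\eta$. The construction uses a restart probability $0<p\le1/(2K)$ and an integer spacing $D$. We call $D$ *admissible* if $D=1$, or if $K\ge\sqrt\ell$ and $D\le K^{1/4}$.

### 3.1 The Reference Source

**Markers.** For $q\in(0,1/2]$, let $r$ be the least integer with $T^{-r}\le q$. The *$q$-markers* are the words $a0^{r-1}$ with $1\le a\le\lfloor qT^r\rfloor$. Under uniform tokens their total probability lies in $(q/2,q]$. Two occurrences cannot overlap, so the mean waiting time for a marker is the inverse of this probability.

The *stop markers* are the $(\eta/K)$-markers. From now on, $r$ is their length and $\Lambda$ is their mean waiting time. We have
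$$K/\eta\le\Lambda<2K/\eta,\qquad T^{r-1}<\Lambda,\qquad r\le K.$$

**Transitions.** Let $o=0^K$. The reference source $Q$ has three kinds of contexts.

- At $o$, it emits $0$ with probability $1-p$, and a uniform nonzero token otherwise.
- At a context containing a stop marker, it emits $0$.
- At any other context, called *active*, it emits a uniform token.

We keep only the contexts reachable from $o$. A *document* is a path that leaves $o$ with a nonzero token and ends at its first return to $o$. We write $Q(u)$ for the probability of document $u$, given that a document starts. Once a stop marker appears, the document ends within $K$ steps.

**Special edges.** If $D=1$, let $\mathcal C=\mathcal V^{K+1}$. Otherwise, call the $K^{-1/2}$-markers *clock markers*. Let $\mathcal C$ consist of the edges that contain a clock marker and whose last clock marker is followed by a positive multiple of $D$ tokens. This is a finite version of the Rokhlin tower from ergodic theory.

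An edge is *special* if it lies in $\mathcal C$, leaves an active context, and does not begin with $0^r$. Let $\mathcal E$ be the set of special edges.

> **Lemma 3.1.** In a document, each special edge comes at least $D$ steps after the first token and at least $D$ steps after the previous special edge. Let $\alpha$, $\zeta$ and $\nu$ be the expected numbers of active steps, of all steps, and of special edges in a document of $Q$. Then $\alpha$, $\zeta$ and $D\nu$ all equal $(1+O(\eta))\Lambda$, with absolute implied constants.

### 3.2 Reweighting the Documents

Give each special edge a weight $\psi_e>0$, and every other edge weight $1$. Let $\psi(u)$ be the product of the weights along $u$, with multiplicity, and let $Z=\sum_uQ(u)\psi(u)$.

> **Proposition 3.2.** If $Z<\infty$, there is a source $P_\psi$ with context window $K$ that starts a document at $o$ with probability $p$, and whose documents are independent with law $Q(u)\psi(u)/Z$. Its entropy rate is
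> $$H(P_\psi)=\frac{\mathrm{Ent}(p)+p\big[\log(T-1)+\alpha_\psi\log T-\mathbb E\log\psi(u)+\log Z\big]}{1-p+p\,\zeta_\psi}.$$
> Here $\alpha_\psi$, $\zeta_\psi$ and the expectation refer to a document of $P_\psi$.

Changing one weight can change transition probabilities throughout the graph. In a Poisson sample of documents with intensity proportional to $Q(u)\psi(u)$, however, it affects only the documents that use that edge. The lower bounds exploit this locality.

## 4 Sample Complexity of Entropy Estimation

### 4.1 Main Result: Upper and Lower Bounds

> **Theorem 4.1 (Sample complexity).** There are absolute constants $c,C>0$ with the following property. Suppose that $N\ge C$, $CK\le\tau\le N^c$ and $N^{-c}\le\varepsilon\le c$. Then
> $$\frac{c\,e^{-C\varepsilon\lambda}}{\lambda}\cdot\frac{N}{\varepsilon\log N}\ \le\ n^*(T,K,\tau,\varepsilon)\ \le\ C\kappa\cdot\frac{N}{\varepsilon\log N},$$
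> where
> $$\lambda=1+\frac{\log K}{\log T},\qquad \kappa=\begin{cases}1&\text{if }T\ge\tau\log^3N,\\ \tau/K&\text{otherwise.}\end{cases}$$

The bounds match up to constants in two regimes: when $T\ge\tau\log^3N$, and when $T\ge K^{\Omega(1)}$ and $\tau=O(K)$. In both,
$$n^*=\Theta\Big(\frac{T^{K+1}}{\varepsilon K\log T}\Big).$$
Under rapid mixing and for $\varepsilon\le1/\lambda$, they match within a factor $O(\lambda)=O(\log\log N)$ for every vocabulary. No reversibility is assumed.

**Use of overlapping windows.** Keeping one window per mixing time would cost a factor of at least $\tau$. Our estimator uses all the windows. Most words cannot recur within $K/2$ steps, and this reduces the cost of dependence to $\tau/K$.

### 4.2 Hardness of Coarse Approximation

For independent tokens, coarse multiplicative approximations of the entropy need only a small power of the alphabet size (Batu et al., 2005). Long contexts allow no comparable saving.

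> **Theorem 4.2 (Coarse approximation).** For every $\delta\in(0,1/2)$ there is $C_\delta$ such that the following holds whenever $N\ge C_\delta$. No test that reads at most $T^K/K^{C_\delta}$ tokens distinguishes $H(P)\le\delta\log T$ from $H(P)\ge(1-\delta)\log T$ with probability $2/3$ for all $P\in\mathcal M(T,K,C_\delta K)$.

Gagie (2009) obtained the exponent $K/2$ under the stronger promise that the entropy rate is either exactly zero or at least $\log(T-K)$. Theorem 4.2 shows that any fixed slack raises the exponent to $K$. For fixed $T$, this is optimal up to a polynomial in $K$, by Theorem 4.1.

### 4.3 Indistinguishable Sources

Both lower bounds follow from the next statement.

> **Proposition 4.3.** Let $D$ be admissible, and let $R\ge2$ satisfy $R\ell^{30}\le T^D$. There are numbers $\Xi_0,\Xi_1\in[0,D\log T]$ with
> $$\Xi_0\le\eta\log R+C,\qquad \Xi_1\ge(1-\eta)\log R-1,$$
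> and two priors on $\mathcal M(T,K,C_\eta K)$, with the following properties.
>
> (i) Every source in the support of prior $i$ has entropy rate
> $$\frac{\mathrm{Ent}(p)+p\big[\log(T-1)+\alpha\log T-\nu\,\Xi_i\big]}{1-p+p\zeta}+O_\eta(p\ell^{-8}).$$
>
> (ii) If $n\le c_\eta N/(pKR\ell)$, the two mixture laws of $n$ consecutive tokens are within $1/4$ in total variation.

## 5 Conclusion

Without structural assumptions, estimating the best achievable log-loss takes almost as many tokens as the source has transition probabilities. For large vocabularies, the saving is exactly of order $K\log T$. Two finer questions remain open for small vocabularies: whether the factor $e^{-C\varepsilon\lambda}/\lambda$ can be removed, and how the answer depends on $\tau$ when $\tau\gg K$.

# Appendix

**Roadmap.** Appendix A lists the notation and the published results that we use. Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

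## A Notations and Tools

$\mathrm{Ent}$ denotes Shannon entropy, and $\mathrm{Ent}(p)$ is the entropy of a coin with bias $p$. The constants $c,C$ are absolute and may change from line to line. Limits are taken as $N\to\infty$. Note that $K\le2\ell$, $\log T\le\ell$ and $T^K\ge\sqrt N$.

Besides standard concentration inequalities, we use three facts.

**(F1)** If $d(\tau)\le1/4$, then $d(t)\le2^{-\lfloor t/\tau\rfloor}$ (Levin & Peres, 2017, Section 4.5).

**(F2)** For each $s\ge1$, some polynomial of degree at most $s$, with coefficients bounded by $C^s$, is within $C/s^2$ of $\varphi$ on $[0,1]$ (see Jiao et al., 2015; Wu & Yang, 2016).

**(F3)** From $n\ge CN/\log N$ independent samples of a distribution on $N$ points, its entropy can be estimated with mean squared error $O\big(N^2/(n\log N)^2+\log^2N/n\big)$ (Jiao et al., 2015; Wu & Yang, 2016).

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 3.1

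**Step 1: Spacing.** Only the case $D\ge2$ needs an argument. Suppose that the edges ending at times $t<t'<t+D$ both lie in $\mathcal C$. The last clock marker of the second edge ends by time $t'-D<t$, so it is also the last one of the first edge. Then $D$ divides $t'-t$, a contradiction. Also, a clock marker contains a nonzero token, so it cannot end before the first token of the document.

**Step 2: Length.** Generate a document from a uniform nonzero token $Y_0$ and independent uniform tokens $Y_1,Y_2,\dots$. Let $S$ be the waiting time for a stop marker in $Y_1,Y_2,\dots$, so that $\mathbb ES=\Lambda$.

The number $S'$ of active steps equals $S$, unless $Y_0$ begins a stop marker or $K$ consecutive zeros come first. In those cases $S'\le S$. Their probability is at most $2/\Lambda+\Lambda T^{-K}\le3\eta$. By the strong Markov property, $\mathbb E(S-S')\le3\eta\Lambda$. This gives the claim for $\alpha$. The claim for $\zeta$ follows from $\alpha\le\zeta\le\alpha+K+1$.

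**Step 3: Special edges.** Step 1 gives $D\nu\le\alpha$. Call a time $t>2K$ *covered* if, for some $t'\in(t-D,t]$, the word $Y_{t'-K}\cdots Y_{t'}$ lies in $\mathcal C$ and does not begin with $0^r$.

One of these words begins with $0^r$ with probability at most $DT^{-r}\le\eta$. If $D\ge2$, one of them lies in $\mathcal C$ provided that the last $\lfloor K/2\rfloor$ tokens contain a clock marker and none ends in $(t-D,t]$. Clock markers have length $O(\log K)$, so this fails with probability at most $e^{-c\sqrt K/\log K}+D/\sqrt K=o(1)$. Hence $t$ is uncovered with probability at most $2\eta$.

Being covered depends only on $Y_{t-2K+1},\dots,Y_t$, so it is independent of $\{S>t-2K\}$. The expected number of times $t\le S$ that are not covered is therefore at most $2K+2\eta\Lambda\le4\eta\Lambda$. Each special edge accounts for at most $D$ covered times $t\le S'$. Thus $D\nu\ge\alpha-4\eta\Lambda$. ∎

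### B.2 Proof of Proposition 3.2

We use a Doob transform. The *weight* of a path is its $Q$-probability times the product of its edge weights. Let $h(o)=1$. For $x\ne o$, let $h(x)$ be the total weight of the paths from $x$ stopped at $o$. It is finite because $Z$ is finite.

For $x\neq o$, set
$$P_\psi(a\mid x)=Q(a\mid x)\,\psi_{xa}\,h(x')/h(x),$$
where $x'$ is the next context. At $o$, emit $a\ne0$ with probability $p\,h(0^{K-1}a)/((T-1)Z)$, and emit $0$ otherwise. The factors $h$ telescope, which gives the stated law of documents.

By the renewal-reward theorem, the entropy rate is the entropy of one return to $o$ divided by its mean length. Finally, $-\log Q(u)$ equals $\log(T-1)$ plus $\log T$ times the number of active steps of $u$. ∎

### B.3 Proof of Proposition 4.3

**Overview of the proof.** We build two weight distributions with many equal moments. We then show that independent weights change the entropy of a document but barely change its mean length. Finally, we switch the edges from one distribution to the other, one at a time. In this subsection, constants in $O(\cdot)$ may depend on $\eta$.

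#### B.3.1 Two weight distributions

Put $s=\lceil4\ell\rceil$, $B=5/\eta$ and $L=R(1+Bs^2)$. Then $L=O(R\ell^2)$, so $L\le T^D\le N$. Moment matching and the size-biasing step below follow Wu & Yang (2016).

> **Lemma B.1.** There are random variables $\psi^0,\psi^1\in[\eta,L]$, with mean $1$ and equal moments up to order $s$, such that the numbers $\Xi_i=\mathbb E[\psi^i\log\psi^i]$ satisfy the bounds of Proposition 4.3.

*Proof.* Take the nodes $x_i=R(1+Bi^2)$ for $0\le i\le s$. Lagrange interpolation gives numbers $c_i$ such that $f(1)=\sum_ic_if(x_i)$ for all polynomials $f$ of degree at most $s$. We have $c_0>0$. With $y=(1-1/R)/B$ and $i\ge1$,
$$|c_i|=\frac y{i^2}\prod_{1\le j\le s,\ j\ne i}\frac{j^2+y}{|j^2-i^2|}\le\frac{ye^{2y}}{i^2}\cdot\frac{2(s!)^2}{(s-i)!\,(s+i)!}\le\frac3{Bi^2}.$$

The measures $\delta_1+\sum_{c_i<0}|c_i|\delta_{x_i}$ and $\sum_{c_i>0}c_i\delta_{x_i}$ have equal moments up to order $s$, and their common mass is at least $1$. Normalize them to obtain the laws of $V_0$ and $V_1$. Then $V_1\ge R$, and
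$$\mathbb E\log V_0\le\sum_{i\ge1}|c_i|\log x_i\le\eta\log R+C.$$

Given $V_i$, let $U_i=V_i$ with probability $1/V_i$, and $U_i=0$ otherwise. Then $\mathbb EU_i^j=\mathbb EV_i^{j-1}$ for $j\ge1$, and $\mathbb E[U_i\log U_i]=\mathbb E\log V_i$.

Set $\psi^i=\eta+(1-\eta)U_i$. Convexity of $z\log z$ gives $\Xi_0\le\mathbb E\log V_0$. Its monotonicity on $[1,\infty)$ gives
$$\Xi_1\ge\eta\log\eta+(1-\eta)\log((1-\eta)R)\ge(1-\eta)\log R-1.$$
Both numbers lie in $[0,\log L]$ because the means equal $1$. ∎

#### B.3.2 The chain of special edges

A *leg* is a path of $Q$ run until it has traversed a special edge or reached $o$. For $e,e'\in\mathcal E$, let $\Gamma(e,e')$ be the probability that the leg following $e$ ends with $e'$. This leg is empty if $e$ enters $o$. We add a row $*$ for the leg that follows the first token of a document. Products with $\Gamma$ are always summed over $\mathcal E$.

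**Legs are spread out.** From any context, the hitting time $\sigma$ of $o$ has mean at most $\Lambda+K\le2\Lambda$. By the Markov property, $\mathbb E\sigma^2\le8\Lambda^2$. If a leg ends with a special edge, all its steps are active. So for every context $x$ and every $e\in\mathcal E$,
$$\mathbb E_x\big[\text{length of the leg};\ \text{length}\ge D,\ \text{it ends with }e\big]\le\sum_{t\ge D}t\,\mathbb P_x(\sigma>t-D)\,T^{-D}\le\beta, \tag{2}$$
where $\beta=10\Lambda^2T^{-D}$. By Lemma 3.1, every entry of $\Gamma$ is at most $\beta$. Note that $L\beta=O(\ell^{-26})$.

**No special edge is used often.** Define row vectors on $\mathcal E$ by
$$g_0=\Gamma(*,\cdot)\sum_{j\ge0}\Gamma^j,\qquad v=\mathbf 1^\top\sum_{j\ge0}\Gamma^j.$$
We claim that
$$g_0\le3\Lambda/N,\qquad v\le\Lambda. \tag{3}$$

The number $g_0(e)$ is the mean number of traversals of $e$ in a document. In the notation of B.1, the times $t>K$ contribute at most $\sum_{t>K}\mathbb P(S>t-K-1)/N=\Lambda/N$. At a time $t\le K$, the edge is $0^{K-t}Y_0\cdots Y_t$. So $e$ determines $t$, and $K-t<r$. This time contributes at most $2T^{r-1}/N\le2\Lambda/N$.

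The number $v(e')$ is a sum over paths that start with a special edge and traverse $e'$ after $t\ge0$ further active steps. Such a path has probability $T^{-t}$. It is determined by the first $t$ tokens of the word that it spells, and these contain no stop marker. Hence $v(e')\le\sum_{t\ge0}\mathbb P(S>t)=\Lambda$.

#### B.3.3 Effect of random weights

> **Lemma B.2.** Let the weights $\psi_e\in[\eta,L]$ be independent with mean $1$. With probability $1-O(N^{-3})$, the following hold.
>
> (a) $Z=1+O(\ell^{-11})$, $\alpha_\psi=\alpha+O(\ell^{-9})$ and $\zeta_\psi=\zeta+O(\ell^{-9})$. If all the weights have the law of $\psi^i$, a document of $P_\psi$ satisfies $\mathbb E\log\psi(u)=\nu\Xi_i+O(\ell^{-9})$.
>
> (b) $P_\psi$ has mixing time $O(K)$.
>
> (c) For every $e\in\mathcal E$, if $\psi_e$ alone is reset to $3L$, the documents that use $e$ have total weight at most $24\Lambda L/N$.

*Proof.* **Step 1: Concentration.** Let $a\ge0$ be a fixed vector on $\mathcal E$ with $\|a\|_1\le A$ and $\|a\|_\infty\le A\beta$. The terms $a_e\psi_e$ are at most $AL\beta$, and their variances sum to at most $A^2L\beta$. By Bernstein's inequality, with probability at least $1-N^{-4}$,
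$$\Big|\sum_ea_e(\psi_e-1)\Big|\le A\ell^{-12}. \tag{4}$$
If (4) holds, it also holds with right side $2A\ell^{-12}$ after any one weight is reset to $3L$. Since $|\psi_e\log\psi_e|\le\ell\psi_e$, the sum $\sum_ea_e\psi_e\log\psi_e$ is likewise within $A\ell^{-11}$ of its mean.

Below, we apply these bounds to $O(N)$ vectors that depend only on $Q$. We work on the event that all of them hold.

**Step 2: A comparison inequality.** Let $\Psi=\mathrm{diag}(\psi_e)$ and $w=\sum_j\Gamma^j\mathbf 1$. Then $1\le w\le2\Lambda$ and $\Gamma w=w-1$. Applying (4) to each row gives $\Gamma\Psi w\le w-1/2$. Hence
$$\sum_{j\ge0}(\Gamma\Psi)^j\mathbf 1\le2w\le4\Lambda.$$
Suppose that a fixed vector $y\ge0$ solves $y=b+\Gamma y$, and that $\tilde y=\tilde b+\Gamma\Psi\tilde y$. Then
$$\tilde y-y=(\tilde b-b)+\Gamma(\Psi-I)y+\Gamma\Psi(\tilde y-y),$$
and so
$$\|\tilde y-y\|_\infty\le4\Lambda\big(\|\tilde b-b\|_\infty+2\ell^{-12}\|y\|_\infty\big). \tag{5}$$
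This step remains valid after one weight is reset.

**Step 3: Proof of (a).** Let $h(e)$ be the total weight of the continuations after $e$, so that $h(*)=Z$. Apply (5) with $b=\tilde b=\mathbf 1-\Gamma\mathbf 1$, $y=\mathbf 1$ and $\tilde y=h$. This gives $h=1+O(\ell^{-11})$.

Next, let $F$ count either the active steps or all the steps. Let $y(e)\le2\Lambda$ be the $Q$-mean of $F$ over the continuation after $e$. Let $\tilde y(e)$ be the corresponding weighted sum. Then $b(e)$ is the mean of $F$ over one leg, and $\tilde b(e)$ is the same mean with the factor $\psi_{e'}h(e')$ inserted when the leg ends with $e'$. By (2), (4) and the bound on $h$, we have $\tilde b-b=O(\ell^{-10})$. Thus $\tilde y-y=O(\ell^{-9})$.

For the sum of the log-weights, take
$$\tilde b(e)=\sum_{e'}\Gamma(e,e')\,\psi_{e'}\log(\psi_{e'})\,h(e'),\qquad b=\Xi_i\Gamma\mathbf 1,\qquad y=\Xi_i(w-1).$$
Again $\tilde b-b=O(\ell^{-10})$, and $y=O(\ell^2)$. So $\tilde y-y=O(\ell^{-9})$. Evaluating at $*$ and dividing by $Z$ proves (a).

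**Step 4: Proof of (b).** By Step 3, after a special edge the source $P_\psi$ reaches $o$ in mean time at most $3\Lambda$.

From an arbitrary context $x\ne o$, the continuations have total weight at least $\eta/2$. By (2) and (4), the weighted sum of the length of the first leg, over legs of length at least $D$, is at most $5\Lambda$. So under $P_\psi$ the first leg has mean length at most $D+10\Lambda/\eta$.

Therefore, for some $t=O(K)$, the source reaches $o$ within $t$ steps with probability at least $1/2$, from every context. It is then still at $o$ at time $t$ with probability at least $(1-p)^t$. This is bounded below by a constant because $p\le1/(2K)$. Doeblin's coupling proves (b).

**Step 5: Proof of (c).** Let $\bar g=g_0+v/N$. By (3), $\bar g\le4\Lambda/N$. It satisfies
$$\Gamma(*,\cdot)+\bar g\,\Gamma=\bar g-1/N.$$
Apply (4) to each column, with $A=4\Lambda/N$. Even after the reset, we get $\Gamma(*,\cdot)+\bar g\,\Psi\Gamma\le\bar g$. Iterating gives
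$$g:=\Gamma(*,\cdot)\sum_{j\ge0}(\Psi\Gamma)^j\le\bar g.$$
The documents that use $e$ have total weight at most $g(e)\psi_eh(e)\le(4\Lambda/N)\cdot3L\cdot2$. ∎

#### B.3.4 Concluding the proof

Prior $i$ draws independent weights with the law of $\psi^i$, conditioned on the event of Lemma B.2. Claim (i) and the mixing bound follow from that lemma and Proposition 3.2. The conditioning changes each law by $o(1)$, so we may ignore it when proving (ii).

**Step 1: A Poisson experiment.** Let $m=N\ell/(24\Lambda L)$, which tends to infinity. For each document $u$, observe an independent Poisson count with mean $mQ(u)\psi(u)$. We show that the two mixture laws of these counts are at distance $o(1)$.

Switch the special edges from the law of $\psi^0$ to that of $\psi^1$, one at a time. At edge $e$, condition on all the other weights and write $z=\psi_e$. The documents that avoid $e$ do not depend on $z$. The others have means $m_uz^{k_u}$, where $m_u\ge0$ and $k_u\geq 1$ counts the traversals of $e$. Put $I(z)=\sum_um_uz^{k_u}$. By Lemma B.2(c), $I(3L)\le\ell$, except with probability $O(N^{-3})$.

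A configuration $\omega$ of these counts has probability
$$e^{-I(z)}\prod_u\frac{(m_uz^{k_u})^{\omega_u}}{\omega_u!}=:\sum_{j\ge0}a_j(\omega)z^j.$$
The coefficients of $e^{-I}$ are dominated in absolute value by those of $e^{I}$. The products have nonnegative coefficients and sum over $\omega$ to $e^{I(z)}$. Hence
$$\sum_\omega|a_j(\omega)|\le e^{2I(3L)}(3L)^{-j}\le N^2(3L)^{-j}.$$
The $j$-th moments of $\psi^0$ and $\psi^1$ agree for $j\le s$, and differ by at most $L^j$ otherwise. So the switch changes the law by at most
$$N^2\sum_{j>s}3^{-j}+O(N^{-3})=O(N^{-2}).$$
There are at most $N$ switches, so the total distance is $o(1)$.

**Step 2: From documents to a trajectory.** List the observed documents in uniformly random order. Given their number, they are independent documents of $P_\psi$. With probability $1-o(1)$, there are at least $m/2$ of them. Inserting independent geometric pauses, which depend only on $p$, simulates $P_\psi$ started at $o$.

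The number of documents begun in the first $n'=\lfloor m/(4p)\rfloor$ steps is dominated by a $\mathrm{Binomial}(n',p)$ variable. So the simulation of these steps succeeds with probability $1-o(1)$. Since $n'/K\to\infty$, Lemma B.2(b) shows that their second half is within $o(1)$ of a stationary trajectory. Its length is at least $c_\eta N/(pKR\ell)$, and (ii) follows by data processing. ∎

### B.4 Proofs of Theorem 4.2 and of the Lower Bound in Theorem 4.1

If the two mixtures are within $1/4$, the two error probabilities of any test sum to at least $3/4$. So no test succeeds with probability $2/3$ under both priors.

In both proofs we will have $T^{D-1}\le\ell^{O(1)}$. If $D\ge2$, this gives $D\log T=O(\log\ell)$ and $K=\Omega(\ell/\log\ell)$. Hence $D$ is admissible.

**Theorem 4.2.** Let $D$ be the least integer with $T^D\ge\ell^{30/\eta}$. Take $R=T^D\ell^{-30}$ and $p=1/(2K)$. Then $\log R\ge(1-\eta)D\log T$.

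Multiply the numerator and denominator in Proposition 4.3(i) by $2K$, and use Lemma 3.1 and $K\le\eta\Lambda$. The entropy rate under prior $i$ is
$$\log T-\Xi_i/D+O(\eta\log T).$$
It is at least $(1-O(\eta))\log T$ for $i=0$, and at most $O(\eta)\log T$ for $i=1$. Take $\eta$ to be a small multiple of $\delta$.

For large $N$, Proposition 4.3(ii) covers all $n\le T^K/T^{D-1}$. Finally, either $D=1$, or $T^{D-1}<\ell^{30/\eta}\le K^{60/\eta}$. ∎

**Lower bound in Theorem 4.1.** Fix a small absolute $\eta$. Choose an absolute $R_0\ge e$ so that $\Xi_1-\Xi_0\ge\frac14\log R$ whenever $R\ge R_0$. For a constant $C_0$ and $\varepsilon\le1/C_0$, set
$$R=R_0e^{C_0\varepsilon\lambda},\qquad p=\frac{\min(1,C_0\varepsilon\lambda)}{2K}.$$
Then $R\le R_0e^\lambda\le\ell^{O(1)}$. Let $D$ be the least integer with $T^D\ge R\ell^{30}$. Since $\log\ell\le\log K+2\log T$, we have $D\le C\lambda$.

The denominator in Proposition 4.3(i) is $O(1)$, and $\nu\ge K/D\ge1$. So the entropy rates under the two priors are separated by at least
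$$c\,\frac{pK\log R}{D}\ \ge\ c'\,\frac{\min(1,C_0\varepsilon\lambda)(1+C_0\varepsilon\lambda)}{\lambda}\ \ge\ c'C_0\varepsilon,$$
where $c'$ does not depend on $C_0$. Taking $C_0=3/c'$, an $\varepsilon$-accurate estimator would distinguish the priors. By Proposition 4.3(ii),
$$n^*\ge\frac{cN}{pKR\ell}\ge\frac{c\,e^{-C_0\varepsilon\lambda}N}{\varepsilon\lambda\ell}.\qquad∎$$

## C Proof of the Upper Bound in Theorem 4.1

**Overview of the proof.** We first control the counts of individual words. For general vocabularies, we then adapt the polynomial approximation method of Jiao et al. (2015) and Wu & Yang (2016) to overlapping windows. For large vocabularies, we simulate independent samples instead.

Let $n=\lceil C'\kappa N/(\varepsilon\ell)\rceil$ for a large constant $C'$, and let $G=\lceil\tau\ell^3\rceil$. For $c$ small and $N$ large, $N/\ell\le n\le N^2$. We use two segments of $n+K$ tokens, separated by $G$ tokens. By (F1), we may treat them as independent, at a cost of $o(1)$ in probability.

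### C.1 Concentration of Word Counts

Fix $j\in\{K,K+1\}$, and let $W_t$ be the word of length $j$ ending at time $t$. Let $\rho(w)\le j$ be the least period of a word $w$, and put $\kappa_w=7\tau/\rho(w)\geq 1$. At most $T^\rho$ words have period $\rho$, so
$$\sum_w\kappa_w\le7\tau\sum_{\rho\le j}T^\rho/\rho\le C\tau N/K. \tag{6}$$

> **Lemma C.1.** For every context $x$ of positive probability and every $b\ge1$,
> $$\Big|\sum_{t=1}^b\mathbb P_x(W_t=w)-b\pi(w)\Big|\le\kappa_w. \tag{7}$$
> Let $\Delta_w=C_1\kappa_w\ell/n$, for a large absolute constant $C_1$. With probability at least $1-N^{-3}$, the frequency $\hat\pi(w)$ in a segment satisfies
> $$|\hat\pi(w)-\pi(w)|\le\pi(w)/4+\Delta_w. \tag{8}$$

*Proof.* The word $w$ occurs at most once among any $\rho(w)$ consecutive times. Its mean count in such an interval is thus the probability of an event. If the interval begins just after time $t$, this probability is within $d(t)$ of its stationary value. By (F1),
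$$\sum_{i\ge0}d(i\rho(w))\le2+3\tau/\rho(w)\le\kappa_w,$$
which proves (7).

For (8), assume that $\pi(w)>0$. Cut the segment into blocks of length $\lceil20\kappa_w/\pi(w)\rceil$, the last one possibly shorter. There are at most $1+n\pi(w)/(20\kappa_w)$ blocks.

Given the past, the count $X$ in a block has mean at most $22\kappa_w$, by (7). Ordering the occurrence times and using the Markov property gives $\mathbb EX^i\le i!\,(23\kappa_w)^i$. Hence, conditionally on the past,
$$\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{C\theta^2\kappa_w^2}\qquad\text{for }|\theta|\le c/\kappa_w.$$
By Chernoff's method, with probability at least $1-N^{-3}$, the total count is within $n\pi(w)/10+C\kappa_w\ell$ of the sum of the conditional means. By (7), that sum is within $n\pi(w)/20+\kappa_w$ of $n\pi(w)$. ∎

### C.2 General Vocabularies

Here $\kappa=\tau/K$. By (1), it suffices to estimate $\sum_w\varphi(\pi(w))$ within $\varepsilon/2$, with probability $1-o(1)$, for each of the two word lengths. Condition on a first segment that satisfies (8) for all $w$. Let $s=\lfloor c_1\ell\rfloor$ for a small absolute constant $c_1$.

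**Step 1: Polynomial approximation.** We assign a scale $x_w$ and a polynomial $q_w$ to each word.

- If $\hat\pi(w)\le20\Delta_w$, set $x_w=28\Delta_w$. Then $\pi(w)/x_w\in[0,1]$. Let $q_w$ be the polynomial of (F2).
- Otherwise, set $x_w=\hat\pi(w)$. Then $\pi(w)/x_w\in[1/2,3/2]$. Let $q_w$ be the Taylor polynomial of $\varphi$ at $1$ of degree $s$. Its error on this interval is at most $2^{-s}$.

Since $\varphi(z)=z\log(1/x_w)+x_w\varphi(z/x_w)$, we approximate $\varphi(z)$ by
$$z\log(1/x_w)+x_wq_w(z/x_w)=\sum_{i=0}^sb_{w,i}z^i.$$
The coefficients satisfy $|b_{w,i}|\le Ax_w^{1-i}$, with $A=C^s+2\ell$. By (6), the total approximation error is at most
$$C\sum_w\frac{\Delta_w}{s^2}+2^{-s}\le\frac{C\tau N}{c_1^2Kn\ell}+2^{-s}\le\frac\varepsilon4,$$
provided that $C'$ is large and $c$ is small in terms of $c_1$.

**Step 2: Estimating the powers.** Call a tuple $(t_1,\dots,t_i)\in[n]^i$ *separated* if its entries differ pairwise by more than $2G$. For $i\le s$, there are at least $n^i/2$ such tuples. On the second segment, let $U_i(w)$ be the fraction of separated tuples with $W_{t_1}=\dots=W_{t_i}=w$, and let $U_0=1$. The estimator is
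$$\sum_{i=0}^s\sum_wb_{w,i}\,U_i(w).$$

Consider at most $2s$ events whose time intervals are more than $G$ apart. By (F1), the probability of their intersection is the product of their probabilities, up to an error $e^{-\Omega(\ell^3)}$. All coefficients and numbers of terms here are $e^{O(\ell^2)}$, so these errors contribute $e^{-\Omega(\ell^3)}$ in total. We omit them below. In particular, the estimator is unbiased for the polynomial of Step 1, up to such an error.

**Step 3: Variance.** Define
$$J(w,w')=\sum_{|t|\le G}\mathbb P(W_0=w,\ W_t=w'),$$
so that $\sum_{w,w'}J(w,w')=2G+1$. By (7),
$$J(w,w')\le2G\pi(w)\pi(w')+\pi(w)\kappa_{w'}+\pi(w')\kappa_w+\pi(w)\mathbf 1\{w=w'\}.$$
Since $\pi(w)\le\frac32x_w$ and $x_w\ge\Delta_w$, it follows that
$$\frac{J(w,w')}{nx_wx_{w'}}\le\frac{5G}n+\frac5{C_1\ell}\le\frac1s. \tag{9}$$

Fix $1\le i\le s$, and expand the variance of $\sum_wb_{w,i}U_i(w)$ over pairs of separated tuples. An entry of one tuple is within $G$ of at most one entry of the other, so the close entries form a matching. Pairs of tuples with an empty matching contribute only the omitted errors. For the other pairs, we bound each covariance in absolute value by the joint probability plus the product of the two probabilities.

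These other pairs form a fraction $O(s^2G/n)$ of all pairs. Also $\sum_w|b_{w,i}|\pi(w)^i\le A(3/2)^s$. So the products of probabilities contribute $O\big(A^2(9/4)^ss^2G/n\big)$.

There are $\binom ik^2k!\le4^ss^k$ matchings of size $k\ge1$. For each of them, the joint probabilities contribute at most
$$4\sum_{w,w'}|b_{w,i}b_{w',i}|\,\big(\pi(w)\pi(w')\big)^{i-k}\Big(\frac{J(w,w')}n\Big)^k\le4A^2\Big(\frac94\Big)^s\,\frac{2G+1}{n}\,s^{1-k},$$
where we applied (9) to $k-1$ of the factors.

Summing over $k$, and adding the standard deviations over $i$, the variance of the estimator is at most $C^s\ell^{C}\tau/n$. This is at most $N^{-1/2}$ when $c_1$ and $c$ are small. Since $\varepsilon\ge N^{-c}$, Chebyshev's inequality finishes this case. ∎

### C.3 Large Vocabularies

Now $T\ge\tau\ell^3$ and $\kappa=1$. Write $H_x=\mathrm{Ent}(P(\cdot\mid x))$, and let $n_x$ count the transitions out of context $x$ in the first segment.

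**Step 1: Restriction to frequent contexts.** The average $\sum_x(n_x/n)H_x$ has mean $H(P)$. By (F1), its variance is $O(\tau\ell^2/n)=o(\varepsilon^2)$.

Call $x$ *frequent* if $n_x\ge C_2\tau\ell$, for a large absolute constant $C_2$. For $C'$ large, the other contexts have total frequency at most $C_2\tau\ell T^K/n\le\varepsilon/(10\ell)$. Let $\mu$ be the empirical distribution conditioned on the frequent contexts. With probability $1-o(1)$,
$$\Big|\sum_x\mu(x)H_x-H(P)\Big|\le\varepsilon/2.$$

**Step 2: Simulating independent samples.** As in Billingsley (1961) and Han et al. (2018), generate the second segment from independent lists, one for each context. The list of $x$ holds independent draws from $P(\cdot\mid x)$, and each visit to $x$ reveals the next entry.

Independently of the lists, draw $\lfloor n/8\rfloor$ contexts from $\mu$. Pair the $i$-th draw of $x$ with the $i$-th entry of its list. The resulting pairs are independent with law $\mu(x)P(a\mid x)$.

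By (8) for both segments, with probability $1-o(1)$ the second segment reveals at least $n_x/2$ entries for every frequent $x$. The mean number of draws of $x$ is at most $n_x/7$. By Chernoff's bound, with probability $1-o(1)$ no frequent $x$ is drawn more than $n_x/2$ times. On these events, all the pairs can be read from the data.

**Step 3: Concluding the proof.** The law of a pair is supported on at most $N$ points and has entropy $\mathrm{Ent}(\mu)+\sum_x\mu(x)H_x$. By (F3), for $C'$ large this entropy can be estimated within $\varepsilon/2$ with probability at least $9/10$. Subtracting the known quantity $\mathrm{Ent}(\mu)$ gives an estimate within $\varepsilon$ of $H(P)$, with probability at least $9/10-o(1)\ge2/3$. ∎
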